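\documentclass[twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb,array}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\title{What Replaces Individual Testing\\ When Inhibitors Are Abundant?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a constant fraction of a population is defective, the best non-adaptive strategy in classical group testing is to test every item alone. With inhibitors this strategy fails, since an inhibitor and a normal item both test negative. We determine what takes its place. Each of $n$ items is independently a defective, an inhibitor or a normal item with fixed probabilities, and may enter at most $\gamma$ tests. All items must be classified with error probability $\epsilon\to0$, where $\ln\frac1\epsilon=o(n)$. For $\gamma\gg\ln\frac n\epsilon$, the least number of tests over all non-adaptive designs is asymptotic to $n\min\{\frac1A\ln\frac{n}{\epsilon\min\{n,\gamma\}},\frac1B\ln\frac n\epsilon\}$, with explicit constants $A$ and $B$. The first term is attained by testing all items against common control pools drawn blindly from the population, and the second by letting the items serve as controls for one another. We also find the trade-off when $\gamma$ is of order $\ln\frac n\epsilon$, down to $\frac1A\ln\frac n\epsilon$, below which no number of tests suffices. For fixed $\epsilon$ and unrestricted $\gamma$, linearly many tests suffice, and the optimal error probability converges to a step function of the number of tests per item, with its jumps at integers.
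\end{abstract}

\section{Introduction}\label{sec:intro}

Group testing goes back to Dorfman \cite{Dor}, who observed that a few defective samples can be found cheaply by testing pools of samples; see \cite{AJS} for a survey. A design is non-adaptive if all pools are fixed before any outcome is seen. For such designs the saving depends on defectives being rare. If each item is defective with constant probability, Aldridge \cite{Ald} showed that vanishing error probability requires $n$ tests, so testing each item alone is optimal. Bay, Scarlett and Price \cite{BSP} extended this conclusion, up to a factor $1-o(1)$, to every prevalence much larger than $1/\log n$.

In group testing with inhibitors (GTI), due to Farach et al.\ \cite{FKKM}, a third type of item turns negative every pool that contains it. The sample classification problem (SCP) asks for the type of every item. Individual testing does not solve it, because an inhibitor can be recognized only in the company of a defective. An adaptive algorithm first finds a positive pool and then adds it to later tests \cite{FKKM,DeV}. A non-adaptive design must choose the company blindly. This leads to the question studied here.

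\begin{quote}
\emph{When inhibitors are abundant, which design plays the role of individual testing, and what does it cost?}
\end{quote}

There are two costs. One is the number of tests. The other is the number $\gamma$ of tests that a single sample can supply. In the classical model $\gamma=1$ is always enough if tests are plentiful. In GTI the defectives are the only reagent that detects inhibitors, so a small $\gamma$ can make classification impossible.

\begin{table*}
\caption{Non-adaptive designs for $n$ items with $d$ defectives and $r$ inhibitors (in expectation, for this work). Here $L=\ln\frac n\epsilon$, and $A$, $B$, $C$, $f$ are defined in (\ref{eq:AB}), (\ref{eq:C}) and (\ref{eq:f}). See Remark \ref{rem:exact} for the range of the bounds marked $\dagger$.}
\label{tab}
\centering\footnotesize
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference & Regime & Error & Lower bound & Upper bound\\
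\hline
\cite{Ald} & no inhibitors, constant prevalence & vanishing & $n$ & $n$\\
\hline
\cite{GEJS}, SCP & $r=O(d)$, $d=o(n)$ & vanishing & $\Omega(d\log n)^\dagger$ & $O(d\log n)$\\
 & $d=o(r)$, $r=o(n)$ & vanishing & $\Omega\big(\frac{r^2\log n}{d\log(r/d)}\big)^\dagger$ & $O\big(\frac{r^2}{d}\log n\big)$\\
\hline
\textbf{This work}, SCP & constant prevalences, $\gamma/L\to\Gamma<1/A$ & $\epsilon\to0$ & \multicolumn{2}{c|}{impossible}\\
 & constant prevalences, $\gamma/L\to\Gamma\in(1/A,\infty)$ & $\epsilon\to0$ & \multicolumn{2}{c|}{$\sim C(\Gamma)\,nL$}\\
 & constant prevalences, $\gamma/L\to\infty$ & $\epsilon\to0$ & \multicolumn{2}{c|}{$\sim n\min\big\{\frac1A\ln\frac{n}{\epsilon\min\{n,\gamma\}},\ \frac LB\big\}$}\\
 & $n^{1-o(1)}\le d=o(r)$, $\frac n{\ln n}\le r=o(n)$, $\gamma=\infty$ & $\epsilon\to0$ & \multicolumn{2}{c|}{$\sim\frac rd\min\big\{e\,n\ln\frac1\epsilon,\ \frac{e^2}4\,rL\big\}$}\\
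 & constant prevalences, $\gamma=\infty$ & fixed $\epsilon$ & \multicolumn{2}{c|}{$\sim n\min\{m: f(m)<\epsilon\}$}\\
\hline
\end{tabular}
\end{table*}

Table \ref{tab} compares our results with the closest earlier ones. Chang, Chen and Fu \cite{CCF} solved SCP with zero error using $O((r+d)^3\log n)$ tests, for $d$ defectives and $r$ inhibitors. Ganesan, Ebrahimi, Jaggi and Saligrama \cite{GEJS}, whose paper prompted this one, allowed a vanishing error. For $r,d=o(n)$ they showed that an i.i.d.\ design needs only $O((d+r^2/d)\log n)$ tests, and they derived a lower bound by finding the pool size most likely to test positive. At constant prevalences their upper bound would read $O(n\log n)$, while counting gives only $\Omega(n)$. Later work on GTI treats inhibitors that act on specific defectives \cite{GJS}, fast decoding \cite{BKKE} and error tolerance \cite{MF}, again for rare inhibitors. We know of no treatment of abundant inhibitors.

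Constant prevalence has been studied in other models. Hintze et al.\ \cite{HKSZ} found a sharp threshold of order $n\log n$ for noisy non-adaptive testing, and \cite{HMR} considers threshold tests. Limits on the number of tests per item were studied for the classical model in \cite{GGJZ,Geb}.

The contributions and the plan of the paper are as follows.
\begin{itemize}
\item Section \ref{sec:design} gives two designs. The \emph{panel design} spends each test on one item, but many items share the same controls, so there are few ways to fail. In the \emph{cyclic design} each test serves all its members, but every item can fail separately.
\item Section \ref{sec:lower} shows that the better of these two is asymptotically optimal among all designs (Theorem \ref{thm:main}). In particular, no hybrid improves the leading constant. The same proof reaches part of the regime $d=o(r)$, $r=o(n)$ of \cite{GEJS}, where it can lower the order of the number of tests (Corollary \ref{cor:sparse}).
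\item Section \ref{sec:fixed} treats a fixed error probability. The optimal number of tests per item then converges to an integer, outside a discrete set of error probabilities (Theorem \ref{thm:stairs}).
\end{itemize}

As an example, let the three types be equally likely, and let $\epsilon\to0$ with $\epsilon=n^{-o(1)}$. Classification becomes possible at $\gamma\sim\log_{3/2}n$. From there up to $\gamma=n^{2/3}$ it takes about $\frac13n\log_{3/2}n$ tests, and more sample material does not help. For $\gamma=n^\beta$ with $\frac23<\beta<1$ it takes about $(1-\beta)n\log_{3/2}n$ tests. For unrestricted $\gamma$ it takes about $n\log_{3/2}\frac1\epsilon$ tests.

{\em Notation:} Limits are taken as $n\to\infty$, and $x\sim y$ means $x/y\to1$. The indicator of an event $\cal E$ is $\mathbf 1\{{\cal E}\}$.

\section{Model}\label{sec:model}

Each of $n$ items is independently a defective with probability $a$, an inhibitor with probability $b$, and normal with probability $c$, where $a,b,c>0$ and $a+b+c=1$. These are constants unless stated otherwise. Put $u=1-b$. A set of items is \emph{positive} if it contains a defective and no inhibitor.

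A design is a list of $T$ nonempty pools, and each test reports whether its pool is positive. The \emph{weight} of an item is the number of pools containing it. Let $P_e$ be the probability that the best decoder misclassifies at least one item. Let $T^*(n,\epsilon,\gamma)$ be the least $T$ for which some design with all weights at most $\gamma$ has $P_e\le\epsilon$. Here $1\le\gamma\le\infty$, and $T^*=\infty$ if there is no such design. Randomized designs are covered, since the error of a random design is an average over deterministic ones.

A set of $k\ge0$ items is positive with probability $p_k=u^k-c^k$. Define $\ell_k=-\ln(1-p_k)$ and
\begin{align}\label{eq:AB}
A=\max_{k\ge1}\ell_k,\qquad B=\max_{k\ge1}(k+1)\ell_k .
\end{align}
Let $k_A$ and $k_B$ attain these maxima. Note that $B\ge2A$. The size $k_A$ is the counterpart of the optimum pool size in \cite[Sec.~V]{GEJS}. For $\Gamma\in[1/A,\infty]$ define
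\begin{align}\label{eq:C}
C(\Gamma)=\inf\Big\{\sum_{k}\frac{z_k}{k+1}:\ \sum_k z_k\ell_k\ge1,\ \sum_k z_k\le\Gamma\Big\},
\end{align}
where $(z_k)_{k\ge1}$ is nonnegative and finitely supported. Using $k_A$ alone gives $C(\Gamma)\le1/(2A)$. Also $C(\Gamma)\ge1/B$, with equality for $\Gamma\ge1/\ell_{k_B}$. The function $C$ is convex, hence continuous on $(1/A,\infty)$. Finally, put
\begin{align*}
L=\ln\frac n\epsilon,\qquad L_\gamma=\ln\frac{n}{\epsilon\min\{n,\gamma\}} .
\end{align*}

\section{Review of the Disguised-Item Argument}\label{sec:review}

The lower bounds of \cite{MT,Ald,COGHL,BSP} for the classical model look for an item whose type can be changed without changing any outcome. They discard very large pools, apply a correlation inequality to the pools of one item, and in \cite{COGHL,BSP} collect many items with disjoint neighbourhoods. We record the form that these tools take in GTI.

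Order the types as inhibitor $<$ normal $<$ defective. The event that a given set is positive is then increasing. We use Harris' inequality \cite{Har}: if $X$ and $Y$ are bounded functions of independent, linearly ordered variables, both increasing or both decreasing, then $\E[XY]\ge\E X\,\E Y$.

If a pool $P$ contains an item $v$, call $P\setminus\{v\}$ a \emph{companion set} of $v$. The item is \emph{masked} if none of its companion sets is positive. This event does not depend on the type of $v$.

In lower bounds we use the decoder that returns the most probable classification consistent with the outcomes, and breaks ties in favour of more normal items. It attains $P_e$. Call ``inhibitor'' the \emph{rarer} type if $b\le c$, and ``normal'' otherwise. Let ${\cal E}_v$ be the event that $v$ is masked and has the rarer type.

\begin{lemma}\label{lem:basic}
For every design, $P_e\ge\Pr\{\bigcup_v{\cal E}_v\}$. Deleting all pools with more than $K$ items raises $P_e$ by at most $Te^{-bK}$.
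\end{lemma}
\begin{IEEEproof}
All pools of a masked item are negative whether it is normal or an inhibitor. On ${\cal E}_v$ the decoder therefore prefers the classification with $v$ switched to the true one. For the second claim, a decoder may assume that the deleted pools are negative. This is wrong with probability at most $Tu^K$.
\end{IEEEproof}

In the classical argument the few items of very large weight are simply removed. That step is not available here, because such items can supply the defectives that every other item needs. The first design below exploits this.

\section{Pooling Designs and Decoding Algorithm}\label{sec:design}

Both designs include the $n$ individual tests, and both are decoded as follows.
\begin{enumerate}
\item An item whose individual test is positive is declared defective.
\item Any other item that lies in a positive pool is declared normal.
\item The remaining items are declared inhibitors, as in \cite{GEJS}.
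\end{enumerate}
This takes time linear in the total size of the pools. It errs only if some normal item is masked.

\emph{Panel design.} Split the items into $h\ge2$ groups whose sizes differ by at most one, and arrange the groups in a cycle. The \emph{panel} of a group consists of $m$ disjoint sets of $k_A$ items, taken from the next group. Test each item together with each set of its panel. This is a blind version of the positive control of \cite{FKKM,DeV}. Reusing reference groups in many non-adaptive tests is an idea from threshold group testing \cite{CCBJS}.

\emph{Cyclic design.} Identify the items with $\mathbb Z_n$. Choose $N_k$ subsets of size $k+1$ for each $k$, called base blocks, such that all differences of ordered pairs of distinct elements within blocks are distinct. Test all $n$ translates of every base block. This is the standard construction of a packing from differences.

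\subsection{Error Analysis}

\begin{proposition}\label{prop:panel}
If $mk_A\le\lfloor n/h\rfloor$, the panel design exists. It has $(m+1)n$ tests, weights at most $1+m+\lceil n/h\rceil$, and error probability at most $he^{-Am}$.
\end{proposition}
\begin{IEEEproof}
The counts are immediate. If a panel contains a positive set, no item of its group is masked. Each panel fails to contain one with probability $(1-p_{k_A})^m=e^{-Am}$.
\end{IEEEproof}

\begin{proposition}\label{prop:cyclic}
Let $N=\sum_kN_k$, and let $g$ be the largest block size. If $4Ng^3<n$, the cyclic design exists. It has $(N+1)n$ tests, weights $1+\sum_k(k+1)N_k$, and error probability at most $n\exp(-\sum_k(k+1)N_k\ell_k)$.
\end{proposition}
\begin{IEEEproof}
Build the blocks one element at a time. A new element $x$ of a block $S$ must avoid $S$, the values for which $x-y$ is an existing difference for some $y\in S$, and the solutions of $2x=y+y'$ with $y,y'\in S$. At most $g+Ng^3+2g^2<n$ values are excluded.

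Since the differences are distinct, two items share at most one pool. Each item therefore has $(k+1)N_k$ companion sets of size $k$, and all its companion sets are disjoint. A union bound over the items finishes the proof.
\end{IEEEproof}

\section{Lower Bound for Non-Adaptive Pooling Designs}\label{sec:lower}

We first separate the items that can act as common controls from the rest. Fix $0<\eta<\frac14$ and $\tau\ge1$. Consider a design with at most $(1-2\eta)\tau n$ pools, each of size at most $K$.

Call an item \emph{heavy} if its weight exceeds $K\tau/\eta$, and \emph{light} otherwise. Give each pool a cost of one, divided equally among its light items, if it has any. A light item is a \emph{target} if its total cost is at most $\tau$. A pool is \emph{private} if it has exactly one light item, and \emph{shared} if it has more. The \emph{neighbourhood} of a light item consists of itself and the light items that lie in a pool with it.

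\begin{lemma}\label{lem:targets}
There are at least $\eta n$ targets, and each lies in at most $\tau$ private pools. The neighbourhood of a target meets those of at most $D=(K^2\tau/\eta)^2$ targets, itself included.
\end{lemma}
\begin{IEEEproof}
The weights sum to at most $K\tau n$, so at most $\eta n$ items are heavy. At most $(1-2\eta)n$ light items have cost above $\tau$. A private pool costs its light item one. Each neighbourhood has at most $K^2\tau/\eta$ members, and being neighbours is a symmetric relation.
\end{IEEEproof}

\subsection{Hybrid Pools Do Not Help}

Consider a companion set with $k\ge0$ heavy and $j\ge1$ light items. Put
\begin{align*}
\phi(z)=-\ln(1-z),\qquad w_j=\phi(u^j).
\end{align*}
Given the types of the heavy items, let $q$ be the probability that the set is not positive. Then $-\ln q$ equals $\ell_j$ if the heavy items are all normal, $w_j$ if they form a positive set, and $0$ otherwise. Its mean is
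\begin{align}\label{eq:V}
V(k,j)=c^k\ell_j+p_kw_j .
\end{align}
By Jensen's inequality $V(k,j)\ge\ell_{k+j}$, so heavy items can make a pool more valuable to each of its light members. However, only $j+1$ members divide the cost. The next lemma shows that the gain never outweighs this loss.

\begin{lemma}\label{lem:key}
For all $k\ge0$ and $j\ge1$, $(j+1)V(k,j)\le B$.
\end{lemma}
\begin{IEEEproof}
We show that for each $u$ and $j$ there is an integer $i\ge1$ such that, for every $c\in(0,u)$ and $a=u-c$,
\begin{align}\label{eq:step}
(j+1)(c\ell_j+aw_j)\le(i+1)\ell_i .
\end{align}
Letting $c\to0$ in (\ref{eq:step}) gives $(j+1)uw_j\le(i+1)w_i$. For $k\ge1$ we have
\begin{align*}
V(k,j)=c^{k-1}(c\ell_j+aw_j)+p_{k-1}uw_j .
\end{align*}
Hence $(j+1)V(k,j)\le(i+1)V(k-1,i)$. Since $V(0,i)=\ell_i$, the lemma follows by induction on $k$.

We use two facts about $\phi$ and the increasing function $\psi(z)=\phi(z)/z$.
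\begin{itemize}
\item[(a)] The function $\psi(z)\sqrt{1-z}$ decreases from the value $1$ at $z=0$. Indeed, it equals $t/\sinh t$ when $1-z=e^{-2t}$.
\item[(b)] If $0<x'\le x<1$ and $0<\theta\le1$, then $\phi(x'\theta)/\phi(x\theta)\ge\phi(x')/\phi(x)$. Indeed, the Taylor coefficients of $\phi$ are nonnegative, so $\ln\phi(e^t)$ is convex in $t$.
\end{itemize}
Write $x=u^j$, $y=c/u$ and $\theta_t=1-y^t$. Then $\ell_j=\phi(x\theta_j)$, and the left side of (\ref{eq:step}) is $(j+1)uH$, where
\begin{align*}
H=y\phi(x\theta_j)+(1-y)\phi(x).
\end{align*}

If $x>0.84$, then $(1-x)(1+x)^3\le1$, which says that $w_{2j}\ge\frac23w_j$. By (b), also $\ell_{2j}\ge\phi(x^2\theta_j)\ge\frac23\ell_j$. As $2j+1\ge\frac32(j+1)$, doubling $j$ does not decrease the left side of (\ref{eq:step}). After repeated doubling we may assume $x\le0.84$.

\emph{Case 1: $x\le0.72$.} Take $i=j+1$. Put $z=x\theta_i$ and $s=(1-z)^{-1/2}$, so that $p_i=uz$. We have $H=\E\phi(X)$, where $X=x\theta_j$ with probability $y$ and $X=x$ otherwise. Here $\E X=z$. Since $z(x-z)=x^2y^{j+1}(1-y)(1+y+\dots+y^j)$,
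\begin{align*}
\operatorname{Var}X=x^2y^{2j+1}(1-y)\le z(x-z)/i .
\end{align*}
Because $\phi''$ is increasing, the quotient $\{\phi(t)-\phi(z)-\phi'(z)(t-z)\}/(t-z)^2$ is increasing in $t$. At $t=x$ it equals $(\phi(\xi)-\xi)/(x-z)^2$, where $\xi=(x-z)/(1-z)$. Using (a) to bound $\psi(\xi)$, we get
\begin{align*}
i\,(H-\phi(z))\le z\,\frac{\psi(\xi)-1}{1-z}\le z\Big(\frac{s}{\sqrt{1-x}}-s^2\Big).
\end{align*}
Again by (a),
\begin{align*}
u\phi(z)\le\phi(uz)\sqrt{\frac{1-uz}{1-z}}\le\ell_i\Big(1+\frac b2(s^2-1)\Big).
\end{align*}
Since $uz\le\ell_i$, these bounds give (\ref{eq:step}) once we show that
\begin{align}\label{eq:case1}
\frac{s}{\sqrt{1-x}}-s^2+\kappa(s^2-1)\le1,\qquad\kappa=\frac{(j+1)b}2 .
\end{align}
The inequality of arithmetic and geometric means gives $1-x=b(1+u+\dots+u^{j-1})\ge bju^{(j-1)/2}$. Hence
\begin{align*}
\frac{\kappa x}{1-x}\le tx^t,\qquad t=\frac{j+1}{2j}\le1 .
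\end{align*}
Suppose $x\le1/e$. As $s^2-1\le x/(1-x)$, the left side of (\ref{eq:case1}) is at most $\frac1{4(1-x)}+te^{-t}<1$. Suppose instead $x>1/e$. Then $tx^t\le x$, so $\kappa\le\bar x$, where $\bar x=1-x\in[0.28,0.64]$. Replacing $\kappa$ by $\bar x$ and maximizing over $s$ bounds the left side of (\ref{eq:case1}) by $\frac1{4\bar x(1-\bar x)}-\bar x$. This is at most $1$, because the concave function $4\bar x(1-\bar x^2)$ exceeds $1$ at $0.28$ and at $0.64$.

\emph{Case 2: $0.72<x\le0.84$.} Take $i=2j+1$. The function
\begin{align*}
G(t)=\phi(x\theta_t)=\phi(x)-\ln\Big(1+\frac{x}{1-x}\,y^t\Big)
\end{align*}
is increasing and concave, with $G(0)=0$. For $0<\zeta\le\frac x{1-x}$, the derivative of $\ln\ln(1+\zeta)$ with respect to $\ln\zeta$ is $1/\psi(\frac\zeta{1+\zeta})\ge1/\psi(x)$. Therefore
\begin{align*}
\phi(x)-G(j+\psi(x))\le y\,(\phi(x)-G(j))=\phi(x)-H .
\end{align*}
Put $\mu=\max\{1,(1+\psi(x))/3\}$, so that $j+\psi(x)\le\mu i$. Then $H\le G(\mu i)\le\mu G(i)$. By (b), $G(i)\le\ell_i\,\phi(x)/\phi(ux^2)$. Since $u\ge x$, we have $\phi(ux^2)\ge ux^2\psi(x^3)=u\phi(x^3)/x$. Thus $uH\le\ell_i\,\mu x\phi(x)/\phi(x^3)$. As $i+1=2(j+1)$, it remains to show that $\mu x\phi(x)\le2\phi(x^3)$.

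The function $\mu x=\max\{x,(x+\phi(x))/3\}$ is convex. It is at most $1.5x-0.36$ at both ends of $[0.72,0.84]$, and hence throughout. Also $\phi(x^3)=\phi(x)-\ln(1+x+x^2)$. So it suffices that
\begin{align*}
(2.36-1.5x)\,\phi(x)\ge2\ln(1+x+x^2).
\end{align*}
On this interval the left side is convex and the right side is concave. At $x=0.72$ their values are $1.629\ldots$ and $1.611\ldots$, and their slopes are $2.66\ldots$ and $2.18\ldots$, respectively. The inequality follows.
\end{IEEEproof}

\subsection{Bounds on the Error Probability}

The types of the heavy items affect many targets at once, while those of the light items act locally. The following second moment bound treats the two scales separately.

\begin{proposition}\label{prop:two}
Consider a design with at most $(1-2\eta)\tau n$ pools, each of size at most $K$, and weights at most $\gamma$. Let $K_1=\ln(2\tau)/b$. Then
\begin{align}\label{eq:two}
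\frac{\eta^3}{4P_e}\le1+\min\Big\{1,\frac{\gamma\tau K_1}n\Big\}e^{A\tau}+\frac{D\,e^{B\tau/(1-\eta)}}{n\min\{b,c\}} .
\end{align}
\end{proposition}
\begin{IEEEproof}
Let $\omega$ denote the types of the heavy items. Fix a target $v$ with $m\le\tau$ private pools. Let ${\cal F}'_v$ be the event that none of its companion sets in private pools is positive. Let ${\cal F}_v\supseteq{\cal F}'_v$ be the same event for only those sets that have at most $K_1$ items. Both are decreasing events determined by $\omega$. Each larger set is positive with probability at most $u^{K_1}\le1/(2\tau)$. By Harris' inequality,
\begin{align*}
\Pr\{{\cal F}_v\}\ge e^{-Am},\qquad\Pr\{{\cal F}'_v\}\ge\tfrac12\Pr\{{\cal F}_v\}.
\end{align*}

Define the nonnegative increasing function
\begin{align*}
W_v(\omega)=-\sum_{P\ni v\text{ shared}}\ln\Pr\{P\setminus\{v\}\text{ is not positive}\mid\omega\}.
\end{align*}
By (\ref{eq:V}) and Lemma \ref{lem:key}, each pool contributes to $\E W_v$ at most $B$ times its cost to $v$. Hence $\E W_v\le B(\tau-m)$. By Harris' inequality the same bound holds for $\E[W_v\mid{\cal F}'_v]$. Markov's inequality now shows that
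\begin{align*}
{\cal G}_v={\cal F}'_v\cap\Big\{W_v\le\frac{B(\tau-m)}{1-\eta}\Big\}
\end{align*}
has probability at least $\eta\Pr\{{\cal F}'_v\}\ge\frac\eta2\Pr\{{\cal F}_v\}$.

On ${\cal F}'_v$, Harris' inequality for the light items gives $\Pr\{{\cal E}_v\mid\omega\}\ge\min\{b,c\}e^{-W_v}$. Define
\begin{align*}
Z_v=\frac{\mathbf 1\{{\cal E}_v\}}{\Pr\{{\cal F}_v\}\Pr\{{\cal E}_v\mid\omega\}}\ \text{ on }{\cal G}_v,\qquad Z_v=0\ \text{ otherwise}.
\end{align*}
Then $\E[Z_v\mid\omega]=\mathbf 1\{{\cal G}_v\}/\Pr\{{\cal F}_v\}$, so $\eta/2\le\E Z_v\le1$. Since $A\le B$, we always have
\begin{align*}
Z_v\le U:=e^{B\tau/(1-\eta)}/\min\{b,c\}.
\end{align*}

Now let $v'$ be any target. If the two neighbourhoods meet, we use $\E[Z_vZ_{v'}]\le U$. This happens for at most $D$ choices of $v'$. Otherwise ${\cal E}_v$ and ${\cal E}_{v'}$ are independent given $\omega$, and so
\begin{align*}
\E[Z_vZ_{v'}]\le\frac{\Pr\{{\cal F}_v\cap{\cal F}_{v'}\}}{\Pr\{{\cal F}_v\}\Pr\{{\cal F}_{v'}\}}\le e^{A\tau}.
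\end{align*}
The middle ratio equals $1$ unless ${\cal F}_v$ and ${\cal F}_{v'}$ involve a common heavy item. The event ${\cal F}_v$ involves at most $\tau K_1$ heavy items. Each lies in at most $\gamma$ private pools, and each private pool has one light item. So there are at most $\min\{n,\gamma\tau K_1\}$ such targets $v'$.

Let $M\ge\eta n$ be the number of targets and let $Z$ be the sum of their $Z_v$. Then $\E Z\ge\eta M/2$ and
\begin{align*}
\E Z^2\le M^2+M\min\{n,\gamma\tau K_1\}e^{A\tau}+MDU .
\end{align*}
By Lemma \ref{lem:basic} and the Cauchy--Schwarz inequality, $P_e\ge\Pr\{Z>0\}\ge(\E Z)^2/\E Z^2$. This gives (\ref{eq:two}).
\end{IEEEproof}

When $\gamma$ is small there is no need to set heavy items aside, and the classical argument applies directly.

\begin{proposition}\label{prop:one}
Consider a design with at most $(1-\eta)\tau n$ pools, each of size at most $K$, and weights at most $\gamma$. Suppose that every item $v$ with $\sum_{P\ni v}1/|P|\le\tau$ has $\sum_{P\ni v}\ell_{|P|-1}\le\Lambda$. Then
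\begin{align*}
P_e\ge1-\exp\Big(-\frac{\eta n\min\{b,c\}\,e^{-\Lambda}}{(K\gamma)^2}\Big).
\end{align*}
\end{proposition}
\begin{IEEEproof}
The sums $\sum_{P\ni v}1/|P|$ add up to $T$, so at least $\eta n$ of them are at most $\tau$. For each such $v$, Harris' inequality gives $\Pr\{{\cal E}_v\}\ge\min\{b,c\}e^{-\Lambda}$. Each event ${\cal E}_v$ depends on at most $K\gamma$ items, and each item affects at most $K\gamma$ of these events. We can therefore greedily choose at least $\eta n/(K\gamma)^2$ of them that depend on disjoint sets of items. Now apply Lemma \ref{lem:basic}.
\end{IEEEproof}

\subsection{The Optimal Number of Tests}

\begin{theorem}\label{thm:main}
Fix $a,b,c>0$. Let $\epsilon\to0$ with $\ln\frac1\epsilon=o(n)$, and let $\gamma/L\to\Gamma\in[0,\infty]$. If $\Gamma<1/A$, then $T^*(n,\epsilon,\gamma)=\infty$ for all large $n$. If $\Gamma>1/A$, then
\begin{align}\label{eq:main}
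T^*(n,\epsilon,\gamma)\sim n\min\Big\{\frac{L_\gamma}A,\ C(\Gamma)L\Big\},
\end{align}
where $C(\infty)=1/B$.
\end{theorem}
\begin{IEEEproof}
\emph{Upper bound.} Choose a finite $\Gamma'\in(1/A,\Gamma)$ and a sequence $(z_k)$ feasible for $C(\Gamma')$ whose value is as close to $C(\Gamma)$ as we wish. Take $N_k=\lceil z_kL/(k+1)\rceil$ in Proposition \ref{prop:cyclic}, which applies because $L=o(n)$. The error is at most $ne^{-L}=\epsilon$. The weights are at most $\Gamma'L+O(1)\le\gamma$. The number of tests is $nL\sum_kz_k/(k+1)+O(n)$.

The panel design is needed only if $L_\gamma/A<C(\Gamma)L$. In that case $L_\gamma<L/2$, that is, $\min\{n,\gamma\}>\sqrt{n/\epsilon}$. Thus $\gamma>\sqrt n$ and $\epsilon>1/n$. Take $h=\max\{2,\lceil2n/\gamma\rceil\}$ and $m=\lceil\ln(h/\epsilon)/A\rceil$. Then $m=L_\gamma/A+O(1)=O(\ln n)$. For large $n$, Proposition \ref{prop:panel} gives error at most $\epsilon$ and weights at most $\gamma$, with $nL_\gamma/A+O(n)$ tests.

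\emph{Lower bound.} Fix a small $\eta>0$. In each case below we choose $\tau\to\infty$ with $\tau=O(L)$. We suppose that, for infinitely many $n$, some design with weights at most $\gamma$ and at most $(1-2\eta)\tau n$ pools has $P_e\le\epsilon$. Delete its pools with more than $K=\lceil b^{-1}\ln(\tau n/\epsilon)\rceil=O(L)$ items. By Lemma \ref{lem:basic} the remaining design has $P_e\le2\epsilon$. We obtain a contradiction by showing that $P_e/\epsilon\to\infty$.

Let $\Gamma=\infty$, and take $\tau=(1-\eta)^2\min\{L_\gamma/A,L/B\}$. Since $\min\{1,\gamma/n\}e^{L_\gamma}=1/\epsilon$, the second term on the right of (\ref{eq:two}) is at most $\epsilon^{-1}(1+\tau K_1)e^{-\eta L_\gamma}$. This is $o(1/\epsilon)$, because $\tau=O(L_\gamma)$ and $L_\gamma\to\infty$. The third term is $O(\epsilon^{-1}De^{-\eta L})=o(1/\epsilon)$, because $D=O(L^6)$. The first term is also $o(1/\epsilon)$. Hence $P_e/\epsilon\to\infty$.

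Let $1/A<\Gamma<\infty$. Put $\Gamma'=\Gamma/(1-2\eta)$ and $\tau=(1-2\eta)C(\Gamma')L$. Suppose that an item $v$ has $\sum_{P\ni v}\ell_{|P|-1}>(1-\eta)L$. Let $z_k$ be the number of its pools of size $k+1$, divided by $(1-\eta)L$. For large $n$ this sequence is feasible for $C(\Gamma')$, so $\sum_{P\ni v}1/|P|\ge(1-\eta)C(\Gamma')L>\tau$. Thus Proposition \ref{prop:one} applies with $\Lambda=(1-\eta)L$. It gives
\begin{align*}
P_e\ge1-\exp\big(-\Omega(\epsilon\,e^{\eta L}/L^4)\big),
\end{align*}
and again $P_e/\epsilon\to\infty$. In both cases, letting $\eta\to0$ proves the lower bound in (\ref{eq:main}).

Finally let $\Gamma<1/A$, and choose $\eta<1-A\Gamma$. Every design with weights at most $\gamma$ has at most $\gamma n$ pools, so $\tau=2L/A$ covers all of them for large $n$. Every item has $\sum_{P\ni v}\ell_{|P|-1}\le\gamma A\le(1-\eta)L$. Proposition \ref{prop:one} gives the same contradiction.
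\end{IEEEproof}

\begin{remark}
For $\gamma=n^\beta$ with $0<\beta\le1$, and the error target $\epsilon=n^{-\delta}$ used in \cite{GEJS}, the theorem reads
\begin{align*}
T^*\sim\min\Big\{\frac{1-\beta+\delta}A,\ \frac{1+\delta}B\Big\}\,n\ln n .
\end{align*}
The optimal design switches from cyclic to panel at $\beta=(1+\delta)(1-A/B)$. For $a=b=c=\frac13$ one finds $A=\ln\frac32$ and $B=3A$, both attained at $k=2$. This gives the example in Section \ref{sec:intro}.
\end{remark}

\begin{remark}
Vanishing error is possible with any number of tests $T$ such that $T/n\to\infty$. In contrast, a design whose weights are all $n^{o(1)}$ needs at least $(1-o(1))B^{-1}n\ln n$ tests. Using a few items far more often than the others is therefore essential to the saving.
\end{remark}

The propositions above are not asymptotic, so the prevalences may also tend to zero.

\begin{theorem}\label{thm:vary}
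Let $a,b,c\ge n^{-o(1)}$ depend on $n$. Let $\epsilon\to0$ with $\ln\frac1\epsilon\le n^{o(1)}$. If $\tau^*=\min\{\frac1A\ln\frac1\epsilon,\frac LB\}$ tends to infinity, then $T^*(n,\epsilon,\infty)\sim n\tau^*$.
\end{theorem}
\begin{IEEEproof}
We have $B\ge A\ge a$ and $\ell_k\le u^k/b$. Hence $k_A$, $k_B$ and $L/A$ are all at most $n^{o(1)}$. Proposition \ref{prop:panel} applies with $h=2$ and $m=\lceil\ln(2/\epsilon)/A\rceil$. Proposition \ref{prop:cyclic} applies with $\lceil L/B\rceil$ blocks of size $k_B+1$. These give the upper bound.

For the lower bound, repeat the case $\Gamma=\infty$ with $\tau=(1-\eta)^2\tau^*$ and $K=\lceil b^{-1}\ln(\tau n/\epsilon)\rceil$. The second term on the right of (\ref{eq:two}) is at most $\epsilon^{\eta-1}$. The third is $o(1/\epsilon)$, because $D/\min\{b,c\}=e^{o(L)}$.
\end{IEEEproof}

\begin{corollary}\label{cor:sparse}
Write $d=an$ and $r=bn$. Suppose that $n^{1-o(1)}\le d=o(r)$ and $n/\ln n\le r=o(n)$, and let $\epsilon$ be as in Theorem \ref{thm:vary}. Then
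\begin{align*}
T^*(n,\epsilon,\infty)\sim\frac rd\min\Big\{e\,n\ln\frac1\epsilon,\ \frac{e^2}4\,r\ln\frac n\epsilon\Big\}.
\end{align*}
\end{corollary}
\begin{IEEEproof}
For all $k$ we have $p_k\le kau^{k-1}=O(a/b)$, so $\ell_k\sim p_k$ uniformly. For $k=O(1/b)$ we have $p_k\sim kau^{k-1}$. Maximizing gives $A\sim a/(eb)$ and $B\sim4a/(eb)^2$. In particular $\tau^*\to\infty$.
\end{IEEEproof}

\begin{remark}\label{rem:exact}
In \cite{GEJS} the numbers $d$ and $r$ are exact, and the panel design helps in that model too. Take $r=\lfloor n/\sqrt{\ln n}\rfloor$, $d=\lfloor n/\ln n\rfloor$, $h=2$ and $\epsilon=1/\ln n$. The panels contain only polylogarithmically many items, whose joint law is within $o(1)$ of the i.i.d.\ law in total variation. So $O(n\sqrt{\ln n}\,\ln\ln n)$ tests give vanishing error. This is below the $\Omega(n\ln n/\ln\ln n)$ that \cite[Thm.~1]{GEJS} states for these parameters. The proof of that theorem yields $\log(n/r)$ in place of $\log n$. The lower bounds marked in Table \ref{tab} are unaffected when $r,d\le n^{1-\Omega(1)}$.
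\end{remark}

\section{GTI with a Fixed Error Probability}\label{sec:fixed}

Let $a,b,c$ be fixed again and let $\gamma=\infty$. With only linearly many tests, the cost of finding the defectives is no longer negligible. Call a set \emph{blank} if all its items are normal, so that the empty set is blank. Call a list of sets \emph{complete} if it contains both a positive set and a blank set. Define
\begin{align}\label{eq:f}
f(m)=\inf\Pr\{(S_1,\dots,S_m)\text{ is not complete}\},
\end{align}
where the infimum is over lists of $m$ finite sets of i.i.d.\ items. The sets may overlap or be empty. The function $f$ is nonincreasing and does not depend on $n$, and $f(0)=f(1)=1$. For $m\ge1$,
\begin{align}\label{eq:fbounds}
e^{-Am}\le f(m)\le e^{-A(m-1)} .
\end{align}
The lower bound is Harris' inequality for the event that no set is positive. The upper bound comes from the empty set together with $m-1$ disjoint sets of size $k_A$.

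\subsection{Modified Pooling Design and Decoding Algorithm}

Fix a list $S_1,\dots,S_m$ that nearly attains $f(m)$, and let $S$ be its union. Test every item outside $S$ together with each $S_i$. Test every item of $S$ alone, and also paired with each of $\lceil\ln n\rceil$ fixed items outside $S$. This takes at most $mn+O(\ln n)$ tests.

With probability $1-o(1)$ one of the fixed items is defective, and then the last two kinds of test classify $S$. Suppose also that the list is complete. The decoder then knows a blank set and a positive set in it. The tests with the blank set reveal the remaining defectives, and those with the positive set reveal the remaining inhibitors. So the limiting error probability can be brought arbitrarily close to $f(m)$.

\subsection{Lower Bound}

\begin{theorem}\label{thm:stairs}
Fix $a,b,c>0$ and a non-integer $t>0$. The least value of $P_e$ over designs with at most $tn$ tests converges to $f(\lfloor t\rfloor)$.
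\end{theorem}
\begin{IEEEproof}
The upper bound was shown above. For the lower bound we may assume $t>1$, since $f(0)=f(1)$. Put $m=\lfloor t\rfloor$. Choose $\eta$ so small that $\tau=t/(1-2\eta)<m+1$. Delete the pools with more than $K=\ln^2n$ items, which raises $P_e$ by $o(1)$, and apply Lemma \ref{lem:targets}. Each target has at most $m$ private pools, and $D=O(\ln^8n)$.

Call a target \emph{exposed} if its companion sets in private pools do not form a complete list. This is determined by the types $\omega$ of the heavy items, and has probability at least $f(m)$. The fraction of exposed targets lies in $[0,1]$ and has mean at least $f(m)$. So with probability at least $f(m)-n^{-1/2}$ there are at least $\eta\sqrt n$ exposed targets. Fix such an $\omega$, and choose at least $\eta\sqrt n/D$ exposed targets with disjoint neighbourhoods.

Let $v$ be one of them, and put $B_0=\max_{j\ge1}(j+1)w_j<\infty$. By Harris' inequality, with probability at least $e^{-B_0\tau}$ every shared pool of $v$ contains a light inhibitor other than $v$. Suppose that this happens. If no private companion set is positive, switching $v$ between normal and inhibitor changes no outcome. Otherwise none is blank, and switching $v$ between normal and defective changes no outcome. In each case the decoder always prefers the same one of the two types, and it errs if $v$ has the other.

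Each chosen target thus causes an error with probability at least $\min\{a,b,c\}e^{-B_0\tau}$. These events are independent given $\omega$, and their number tends to infinity. The conditional error probability is therefore $1-o(1)$, uniformly in such $\omega$. Hence $P_e\ge f(m)-o(1)$.
\end{IEEEproof}

\begin{corollary}
If $\epsilon\in(0,1)$ is fixed and is not a value of $f$, then $T^*(n,\epsilon,\infty)/n$ converges to $\min\{m:f(m)<\epsilon\}$. This integer exceeds $\lfloor\frac1A\ln\frac1\epsilon\rfloor$ by one or two.
\end{corollary}
\begin{IEEEproof}
Combine Theorem \ref{thm:stairs} with (\ref{eq:fbounds}).
\end{IEEEproof}

\begin{remark}
If two sets form a complete list, their union is positive. Hence $f(2)=e^{-A}$. The limiting success probability is thus zero below two tests per item, and equals $\max_kp_k$ strictly between two and three. The lower bound in (\ref{eq:fbounds}) can also be sharp. If $c^{k_A}>p_{k_A}$, then $m$ disjoint sets of size $k_A$ give $f(m)\le e^{-Am}+(1-c^{k_A})^m$, so $f(m)e^{Am}\to1$ as $m\to\infty$. For such prevalences and large $m$, an optimal list omits the empty set, since its blank controls do the work of the individual tests.
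\end{remark}

\section{Conclusion}

When inhibitors are abundant, two designs take the place of individual testing.
\begin{itemize}
\item The panel design is optimal when samples can be divided many times and the error target is moderate.
\item The cyclic design is optimal otherwise, down to the divisibility at which classification becomes impossible.
\end{itemize}
The lower bounds hold for all non-adaptive designs and match these constructions in the leading constant.

Several cases are not covered. They include the boundary $\Gamma=1/A$, error probabilities exponentially small in $n$, and a closed form for $f(m)$ when $m\ge3$. Our lower bounds also use independent types. If $d$ and $r$ are known exactly, a single masked item can be classified by counting, so the constants for polynomially small $\epsilon$ may differ.

\end{document}
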